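# Causal Inference for Large Non-Stationary Panels without a Factor Model or a Propensity Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study treatment effects in large panels with arbitrary two-way fixed effects. Treatment can depend on both fixed effects and on latent unit confounders. Existing inference for general treatment patterns models the outcomes, the treatment probabilities, or both. We show that neither model is needed when treatment is independent of the stationary part of the outcome and there is overlap. The factors can have any number and strength, every cell can have its own unknown treatment probability, and no unit or period has to be fully observed. A closed-form estimator attains the mean squared error $1/(NT)+1/T^2$ for the average effect on the treated, and this rate is minimax optimal. A second estimator allows the treatment paths to have unrestricted memory. When $T$ exceeds $N$ by a logarithmic factor, it is asymptotically equivalent to the best linear unbiased estimator that knows the entire covariance structure, and it yields asymptotically exact normal inference.

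**Keywords:** Causal Inference, Fixed Effects, Latent Confounders, Missing Not at Random, Covariance Estimation, Minimax Rate

**JEL classification:** C14, C23, C55

## 1 Introduction

In a causal panel, the control outcomes of the treated cells are missing, usually for reasons related to those outcomes. A large literature imputes them from a small number of strong latent factors. It handles selection by modeling the probability of treatment or by requiring a fully observed block of the panel.

Duan, Pelger, and Xiong (2024), henceforth DPX, propose a useful division of the sources of selection. Treatment may depend on unit effects, on non-stationary time effects and on latent loadings, but not on the stationary factors and errors. Their estimator, wi-PCA, converges at the rate $\min(N,T)^{-1/2}$. It needs a known, fixed number of strong factors. It also needs one of three designs: known observation probabilities, probabilities of rank one with short memory, or monotone adoption in which the set of adopters depends only weakly on the loadings. These designs are imposed because an unrestricted probability for each cell cannot be estimated.

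In this paper, we show that this division of the sources of selection, together with overlap, makes both the factor model and the propensity model unnecessary. We obtain three results.

1. **Rate.** A single imputed panel estimates weighted sums of treatment effects with mean squared error of order $(1+N/T)\|c\|^2$, where $c$ is the array of weights (Theorem 1). For $N=O(T)$, this is the order that one would obtain with independent cells and no confounders. The overall average effect is then estimated at the rate $(NT)^{-1/2}$.
2. **Optimality.** No estimator can improve the factor $1+N/T$ (Theorem 2).
3. **Efficiency.** If $T\gg N\log^9(NT)$, an unrestricted covariance matrix can be estimated with vanishing relative error for all contrasts at once, even when the treatment paths have unrestricted memory (Theorem 3). Knowing the factor structure and the treatment probabilities then gives no first-order gain (Theorem 4).

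Two ideas drive these results. The first is that the covariance matrix does not have to be estimated in order to be balanced. The time-clustered variance of the estimated unit effects dominates it under any connected pattern, and inverse probability weights, which we never compute, certify that this larger matrix can be balanced. The second is an information inequality. Under overlap, the incomplete periods together carry as much information about every direction of the covariance matrix as complete periods would, up to logarithms and however strong the factors are.

Our work relates to three streams of literature. The first is imputation with factor models. Bai and Ng (2021) and Yan and Wainwright (2024) treat block and staggered patterns. Xiong and Pelger (2023) and DPX treat more general patterns, and Agarwal, Dahleh, Shah, and Shen (2026) use local observed blocks. Abadie, Agarwal, Dwivedi, and Shah (2024) and Chen, Niu, Xu, and Zhu (2026) also give the assignment a low-rank structure. We impose low rank on neither side.

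The second stream relaxes the factor model when a complete pre-treatment history is available. Arkhangelsky, Athey, Hirshberg, Imbens, and Wager (2021) and Hirshberg (2021) allow weak factors. Deaner, Hsiang, and Zeleneev (2026) obtain root-$N$ inference on period-specific effects in a Lipschitz nonlinear model. The closest work is Imbens and Viviano (2023). They allow many factors, distinguish confounding across units from confounding over time, and obtain parametric rates for a small treated block whose endogenous components can be matched in expectation. To our knowledge, no earlier result gives the rate $(NT)^{-1/2}$ without an observed block when both the covariance and the treatment probabilities are unrestricted. Our first estimator uses ridge weights as in Doudchenko and Imbens (2016). Its analysis borrows the comparison with inverse probability weights from Hirshberg, Maleki, and Zubizarreta (2019), and a stability argument from Bousquet and Elisseeff (2002).

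The third stream is covariance estimation from incomplete data. The bounds of Lounici (2014) and Cai and Zhang (2016) are additive, so they do not resolve the low-variance contrasts that matter in the presence of strong factors. Our second estimator combines the scoring step of Anderson (1973) with recursive preconditioning (Kapralov, Lee, Musco, Musco, and Sidford, 2014; Kamath, Li, Singhal, and Ullman, 2019). The proof of the information inequality is in the spirit of local tests for product codes (Ben-Sasson and Sudan, 2006) and of the averaging over triangles in Linial and Meshulam (2006).

Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the main theorems, Section 5 applies them to average effects, and Section 6 discusses their limits. Section 7 concludes. The proofs are in the Appendix.

## 2 Model Setup

### 2.1 Model

The control outcomes of $N\ge2$ units in $T$ periods are

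$$Y^{(\mathrm{ct})}_{it}=\alpha_i+\xi_t+Z_{it}.\tag{1}$$

The fixed effects $\alpha_i$ and $\xi_t$ are arbitrary. The vectors $Z_t\in\mathbb R^N$ are identically distributed, with mean zero and unknown covariance matrix $\Sigma$.

In DPX, $Z_{it}=\Lambda_i^\top F_t+\epsilon_{it}$ with a fixed number of strong factors. Model (1) also contains $Z_{it}=f(\Lambda_i,F_t)+\epsilon_{it}$, where $f$ is merely measurable and its arguments have any dimension. We condition on $(\alpha,\xi,\Lambda)$ throughout. The law of the treatment and the law of $Z$ can therefore both depend on these variables in any way.

Let $W_{it}=1$ if the control outcome is observed and $W_{it}=0$ if the cell is treated. The data are $W$ and $Y_{it}=Y^{(\mathrm{ct})}_{it}+(1-W_{it})\tau_{it}$, with unrestricted effects $\tau_{it}$. For weights $c_{it}$ that vanish whenever $W_{it}=1$, the target is

$$\tau(c)=\sum_{i,t}c_{it}\tau_{it}.$$

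We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, $\|v\|_S^2=v^\top Sv$, and $\operatorname{avg}$ for an arithmetic mean. The vectors $Y_t,W_t,c_t$ are columns, and $N_t=\sum_iW_{it}$. Let $\mathcal V=\{v:\mathbf 1^\top v=0\}$ be the space of contrasts, and let $\mathcal V_t$ consist of the contrasts supported on the units observed at $t$. Their orthogonal projections are $\Pi$ and $P_t$. Thus $P_t$ demeans the observed entries and sets the others to zero.

### 2.2 Observation Patterns

We keep the independence conditions of DPX.

**Assumption 1 (Observation Patterns).** *The pattern $W$ is independent of $Z$, and its rows are independent.*

Overlap in single periods is not enough. If each unit is observed in only one half of the sample, even the fixed effects cannot be compared across halves. We use one of two stronger conditions, with constants $q,\eta\in(0,1)$.

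**Assumption 2 (Overlap Given Reference Periods).** *There are disjoint sets of target periods $\mathcal T$ and reference periods $\mathcal R$, with $|\mathcal R|=3n\ge qT$, such that*

$$\mathbb P\big(W_{it}=1\mid (W_{is})_{s\in\mathcal R}\big)\ge\eta\qquad\text{for all } i \text{ and } t\in\mathcal T.$$

The reference periods can themselves have endogenous missing entries. The assumption reduces to $\mathbb P(W_{it}=1)\ge\eta$ in two leading cases.

- Under simultaneous or staggered adoption, let $\mathcal R$ precede the first adoption.
- Under independent missingness, or switchbacks with finite-range dependence, let $\mathcal T$ be one half of the sample and place $\mathcal R$ in the other half, away from the boundary. Exchanging the halves and adding the two estimates covers all periods.

**Assumption 3 (Overlap in Triples of Periods).** *For all $i,r,s,t$, $\mathbb P(W_{ir}=W_{is}=W_{it}=1)\ge\eta$. With probability tending to one, every two units are observed together in at least $qT$ periods.*

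The first part follows from overlap in single periods for monotone paths, and for independent or positively associated entries with $\eta^3$ in place of $\eta$. It puts no limit on memory. For example, units can select into many fixed schedules, so that a short piece of a path determines the rest.

Neither assumption gives the probabilities any structure, and neither estimator uses them.

## 3 Estimation

Both estimators choose, in each period, a vector in

$$\mathcal W_t=\{w\in\mathcal V:\ w_i=c_{it}\text{ whenever }W_{it}=0\}.$$

Such a vector removes the time effect exactly, since $w^\top Y_t=c_t^\top\tau_t+w^\top(\alpha+Z_t)$. The chosen vectors are linear in $c$, so each estimator corresponds to one imputed panel that serves all targets.

### 3.1 The Sandwich Estimator

For a set of periods $\mathcal S$, the two-way within estimator of the unit effects is

$$\hat\alpha_{\mathcal S}=L_{\mathcal S}^{+}\operatorname*{avg}_{s\in\mathcal S}P_sY_s,\qquad L_{\mathcal S}=\operatorname*{avg}_{s\in\mathcal S}P_s,$$

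where $+$ denotes the pseudoinverse. The matrix $L_{\mathcal S}$ is a graph Laplacian, and its spectral gap measures how well the pattern connects the units (Jochmans and Weidner, 2019). With independent periods, $|\mathcal S|$ times the covariance of $\hat\alpha_{\mathcal S}$ is the sandwich matrix

$$\Gamma_{\mathcal S}=\operatorname*{avg}_{s\in\mathcal S}L_{\mathcal S}^+P_s\Sigma P_sL_{\mathcal S}^+ .$$

**Lemma 1 (Domination).** *If $L_{\mathcal S}$ is invertible on $\mathcal V$, then $w^\top\Sigma w\le w^\top\Gamma_{\mathcal S}w$ for all $w\in\mathcal V$.*

*Proof.* The vectors $v_s=P_sL_{\mathcal S}^+w$ average to $w$. By convexity, $\|w\|^2_\Sigma\le\operatorname{avg}_s\|v_s\|_\Sigma^2=w^\top\Gamma_{\mathcal S}w$. ∎

The sandwich can be far from $\Sigma$, but its error has a known sign. Weights that balance the sandwich therefore balance every latent factor.

Split $\mathcal R$ uniformly at random into sets $\mathcal A,\mathcal B,\mathcal C$ of size $n$. Let $\sigma$ be the scale in Assumption 4 below, and put $\lambda=\sigma^2(1+N/n)$. For $c$ supported on $\mathcal T$, the estimator has three steps.

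1. For $s\in\mathcal R\setminus\mathcal A$, compute $e_s=P_s(Y_s-\hat\alpha_{\mathcal A})$ and $X_s=L_{\mathcal R}^+e_s\,1\{\|e_s\|\le2\sigma\sqrt N\}$.
2. For $t\in\mathcal T$, let $w_t$ minimize $\operatorname{avg}_{s\in\mathcal B}(w^\top X_s)^2+\lambda\|w\|^2$ over $\mathcal W_t$.
3. Set $\tilde\tau(c)=\sum_{t\in\mathcal T}w_t^\top(Y_t-\hat\alpha_{\mathcal C})$.

### 3.2 The Iterated Estimator

Efficiency requires $\Sigma$ itself, with small relative error. Pairwise-complete second moments, as used in wi-PCA, are not accurate enough. Take one strong factor and simultaneous adoption. Different blocks of that matrix average $F_t^2$ over different periods, and these averages differ by order $T^{-1/2}$. A balanced contrast with bounded entries has variance of order $N$, but its estimated variance can be off by order $N^2/\sqrt T$. Relative accuracy would thus require $T\gg N^2$.

We instead improve a working covariance matrix gradually. Let $S$ be positive definite on $\mathcal V$, with all powers taken on $\mathcal V$. Let $P_t^S$ be the orthogonal projection onto $S^{1/2}\mathcal V_t$. The vector $y_t=P_t^SS^{-1/2}Y_t$ involves only observed control outcomes and is free of $\xi_t$. For a set of periods $\mathcal B$, define the operator

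$$\mathcal I^S_{\mathcal B}(X)=\operatorname*{avg}_{t\in\mathcal B}P^S_tXP^S_t\quad\text{on }\mathcal V\otimes\mathcal V.$$

Given disjoint sets of periods $\mathcal A$ and $\mathcal B$, one update is

$$
\begin{aligned}
\hat m&=\Big(\operatorname*{avg}_{t\in\mathcal A}P^S_t\Big)^{-1}\operatorname*{avg}_{t\in\mathcal A}y_t,\\
\mathrm{Up}(S)&=S^{1/2}\,(\mathcal I^S_{\mathcal B})^{-1}\Big(\operatorname*{avg}_{t\in\mathcal B}(y_t-P^S_t\hat m)(y_t-P^S_t\hat m)^\top\Big)S^{1/2}.
\end{aligned}\tag{2}
$$

Let $J=\lceil\log_2N\rceil$ and $\lambda_j=2^{-j}N$. Split all periods at random into two halves, and split each half into $2(J+1)$ blocks, as evenly as possible. In each half compute

$$S_0=N\Pi,\qquad S_{j+1}=\mathrm{Up}(S_j)+\lambda_{j+1}\Pi,\qquad\hat\Sigma=\mathrm{Up}(S_J),$$

using two new blocks for every update. If a step is undefined or $\hat\Sigma$ is not positive definite on $\mathcal V$, set $\hat\Sigma=\Pi$.

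For each half $\mathcal H$, take $\hat\Sigma$ from the other half. Let $(\hat w_t)_{t\in\mathcal H}$ minimize $\sum_{t\in\mathcal H}w_t^\top\hat\Sigma w_t$ subject to $w_t\in\mathcal W_t$ and $\sum_{t\in\mathcal H}w_t=0$. The estimator is $\hat\tau(c)=\sum_{t}\hat w_t^\top Y_t$, and its variance estimate $\hat V$ is the sum of the two minima.

## 4 Inferential Theory

### 4.1 Assumptions

The rate requires only second moments.

**Assumption 4 (General Outcomes).**

1. *The values of $Z$ on two sets of periods more than $m$ apart are independent. Every reference period is more than $m$ away from $\mathcal T$ and from the other reference periods.*
2. *$\operatorname{tr}\Sigma\le\sigma^2N$ and $\mathbb E\big[Z_tZ_t^\top1\{\|Z_t\|^2>\sigma^2N\}\big]\preceq\Sigma/2+\sigma^2I$.*

Part 2 prevents a few extreme periods from carrying most of a factor's variance. It holds in each of the following cases.

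- The entries satisfy $|Z_{it}|\le\sigma$.
- All linear combinations of $Z_t$ have kurtosis at most $\kappa$, and $\sigma^2\ge4\kappa\operatorname{tr}\Sigma/N$. This follows from the Cauchy–Schwarz and Markov inequalities. It covers Gaussian outcomes with any $\Sigma$, and the model under which DPX prove normality.
- $Z_{it}=f(\Lambda_i,F_t)+\epsilon_{it}$ with $|f|\le\sigma/3$, $\mathbb E[\epsilon_t\mid F_t]=0$ and $\operatorname{Cov}(\epsilon_t\mid F_t)\preceq\sigma^2I/9$. Here the extreme event has conditional probability at most $1/4$ given $F_t$.

Efficiency requires fourth moments.

**Assumption 5 (Conditions for Efficiency).** *The $Z_t$ are i.i.d. For a constant $M\ge1$, $\Sigma_{ii}\le M$, $\Sigma\succeq I/M$, and $\operatorname{Var}(Z_t^\top BZ_t)\le M\|\Sigma^{1/2}B\Sigma^{1/2}\|^2$ for every matrix $B$.*

The last condition holds when $Z_t$ is a linear function of any number of independent variables with bounded kurtosis. The assumption covers the model for normality in DPX with bounded loadings. It requires no eigenvalue gap or decay.

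### 4.2 Consistency Results

We state the rate on the observable event

$$\mathcal E=\{N_t\ge qN\text{ for all }t,\quad L_{\mathcal A}\succeq q\Pi,\quad L_{\mathcal C}\succeq q\Pi\}.$$

Since $x^\top P_sx\ge(2N)^{-1}\sum_{i,j}W_{is}W_{js}(x_i-x_j)^2$, we have $L_{\mathcal S}\succeq q\Pi$ whenever every two units are observed together in a fraction $q$ of $\mathcal S$. By Hoeffding's inequality, this holds for $\mathcal A$ and $\mathcal C$ with probability tending to one if the fraction is at least $2q$ in $\mathcal R$ and $\log N=o(T)$.

**Theorem 1 (Rate).** *Suppose Assumptions 1, 2 and 4 hold. Let $c$ be supported on $\mathcal T$, with $c_{it}$ any function of the path of unit $i$ in $W$. For all $N$ and $T$,*

$$\mathbb E\big[(\tilde\tau(c)-\tau(c))^2\,1_{\mathcal E}\big]\le C\sum_{i,t}\Big(\Sigma_{ii}+\sigma^2+\sigma^2\frac NT\Big)\mathbb E c_{it}^2,\tag{3}$$

*where $C$ depends only on $q,\eta,m$. On $\mathcal E$, the error has mean zero given $W$ and the split.*

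The largest eigenvalue of $\Sigma$, which can be of order $N$, does not enter (3).

For the converse, let $\mathcal P$ be the class of models satisfying Assumption 1 in which the $Z_t$ are i.i.d., $|Z_{it}|\le\sigma$, and the $W_{it}$ are independent with $\mathbb P(W_{it}=1)\ge2/5$. Theorem 1 applies to all of them. Let $\mathbb E_0$ denote expectation when the $W_{it}$ are fair coin flips.

**Theorem 2 (Lower Bound).** *For any weights $c=c(W)$ and any estimator $\check\tau$,*

$$\sup_{\mathcal P}\mathbb E\big[(\check\tau-\tau(c))^2\,1_{\mathcal E}\big]\ge\frac{\sigma^2}{22}\,\mathbb E_0\Big[\Big(\|c\|^2+\frac1T\sum_t(\mathbf 1^\top c_t)^2\Big)1_{\mathcal E}\Big].$$

Take $q<1/8$, $\log N=o(T)$ and $\log T=o(N)$, so that $\mathcal E$ has probability tending to one under fair coin flips. For the sum over all treated cells, both bounds are then of order $\sigma^2(NT+N^2)$ on $\mathcal P$. Dividing by $(NT)^2$ shows that the minimax mean squared error of the average effect is of order

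$$\sigma^2\Big(\frac1{NT}+\frac1{T^2}\Big).$$

The second term comes from confounded shocks that occur only once in the sample.

### 4.3 Asymptotic Normality

Write $\ell=\log(NT)$.

**Theorem 3 (Covariance in Relative Error).** *Suppose Assumptions 1, 3 and 5 hold, $\ell=o(N)$ and $N\ell^9=o(T)$. Then, in each half,*

$$\sup_{v\in\mathcal V\setminus\{0\}}\left|\frac{v^\top\hat\Sigma v}{v^\top\Sigma v}-1\right|=O_p\Big(\sqrt{N\ell^7/T}\Big).$$

Up to logarithms, this is the accuracy of the sample covariance matrix of a complete Gaussian panel.

Our benchmark knows $\Sigma$. Let $w^*$ minimize $\sum_tw_t^\top\Sigma w_t$ subject to $w_t\in\mathcal W_t$ and $\sum_tw_t=0$, and let $V^*$ be the minimum. Given $W$, the estimator $\tau^*(c)=\sum_tw_t^{*\top}Y_t$ is best linear unbiased (Goldberger, 1962). For Gaussian $Z$, it is also the limit of Bayes estimators under diffuse priors on the fixed effects.

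**Theorem 4 (Efficiency and Asymptotic Normality).** *Under the conditions of Theorem 3, the following hold for any nonzero weights $c=c(W)$.*

1. *With probability tending to one, $\|c\|^2/M\le V^*\le C\ell\|c\|^2$, where $C$ depends only on $q,\eta,M$.*
2. *$\hat\tau(c)-\tau^*(c)=o_p(\sqrt{V^*})$ and $\hat V/V^*\xrightarrow{p}1$.*
3. *If $\ell\max_t\|c_t\|^2/\|c\|^2\xrightarrow{p}0$, or if $Z$ is Gaussian, then*

$$\hat V^{-1/2}\big(\hat\tau(c)-\tau(c)\big)\xrightarrow{d}\mathcal N(0,1).$$

## 5 Application to Causal Inference

### 5.1 Estimation of Treatment Effects

To estimate an average effect, let $c$ be the indicator of a set of treated cells and divide by their number. Suppose this number is of the order of its expectation, the variances $\Sigma_{ii}$ and the scale $\sigma$ are bounded, and $N=O(T)$. Theorem 1 then gives the following errors.

| Average over | Number of cells | Error |
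|---|---|---|
| All treated cells, or a large cohort | order $NT$ | $(NT)^{-1/2}$ |
| One period, or one event time | order $N$ | $N^{-1/2}$ |
| One unit | order $T$ | $T^{-1/2}$ |

By comparison, a single confounded factor makes difference-in-differences inconsistent for one period and slows it to $T^{-1/2}$ for the overall average.

### 5.2 Feasible Variance Estimator

Under the conditions of Theorem 4.3, $\hat\tau(c)\pm z_{1-\beta/2}\hat V^{1/2}$ has asymptotic coverage $1-\beta$. For general $N$ and $T$, the sandwich gives a conservative interval. Put $\bar w=\sum_{t\in\mathcal T}w_t$ and $\hat x_s=L_{\mathcal C}^+P_s(Y_s-\hat\alpha_{\mathcal C})$, and define

$$\Omega=(2m+1)\sum_{t\in\mathcal T}w_tw_t^\top+\frac{\bar w\bar w^\top}n,\qquad\tilde V=\operatorname*{avg}_{s\in\mathcal C}\hat x_s^\top\Omega\hat x_s,\qquad\Delta^2=\frac{4\sigma^2N\operatorname{tr}\Omega}{q^4n}.$$

**Proposition 1.** *Suppose Assumptions 1 and 4 hold and $\|Z_t\|^2\le\sigma^2N$ almost surely. Let $k=\sqrt{2/\beta}$. On $\mathcal E$, given $W$ and the split, the interval $\tilde\tau(c)\pm k(\tilde V^{1/2}+k\Delta)$ covers $\tau(c)$ with probability at least $1-\beta$. Under the conditions of Theorem 1, its expected squared length on $\mathcal E$ satisfies (3), with $C$ also depending on $\beta$.*

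Overlap is needed for the length of this interval, but not for its coverage.

## 6 Discussions

**What replaces the factor model.** The results rely on $Z_t$ having the same law in all periods and being independent of treatment. Non-stationarity, and selection over time, must therefore act through $\xi_t$, as in DPX. Unit-specific trends are excluded.

**Entry-wise inference.** Model (1) does not separate a common component from noise. We draw inference on treatment effects, and we do not reproduce the entry-wise theory of DPX for the common component.

**Open cases.** We prove exact efficiency only when $T$ exceeds $N$ by a logarithmic factor, and we have not optimized its exponent. We also do not know whether overlap in single periods, together with joint observation of all pairs of units, is enough for the rate in Theorem 1.

## 7 Conclusion

When treatment depends on fixed effects and latent unit characteristics but not on stationary shocks, overlap can replace the models for both outcomes and assignment. Balancing the clustered variance of the within estimator attains the minimax rate for the average effect. In long panels, an iterated covariance estimator matches the accuracy available to a researcher who knows the factor structure.

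## Appendix: Proofs

The constant $C$ may change from line to line. It depends only on $q,\eta,m$ in A.1 and A.2, and only on $q,\eta,M$ in A.4 to A.6. All random splits are independent of $(W,Z)$.

### A.1 Proof of Theorem 1

Write $L=L_{\mathcal R}$, $\Gamma=\Gamma_{\mathcal C}$ and $a_{\mathcal S}=L_{\mathcal S}^+\operatorname{avg}_{s\in\mathcal S}P_sZ_s$. If $L_{\mathcal S}$ is invertible on $\mathcal V$, then $\hat\alpha_{\mathcal S}=\Pi\alpha+a_{\mathcal S}$. Let $\mathcal G$ be generated by $W$, the split, and $(Z_s)_{s\in\mathcal A\cup\mathcal B}$. The weights $w_t$ are $\mathcal G$-measurable.

**Lemma 2.** *For each $t\in\mathcal T$,*

$$\mathbb E\big[(w_t^\top\Gamma w_t+\lambda\|w_t\|^2)1_{\mathcal E}\big]\le C\sum_i(\Sigma_{ii}+\lambda)\,\mathbb Ec_{it}^2.$$

*Proof.* Write $w=w_t$ and $a=a_{\mathcal A}$, and let $W_{\mathcal R}$ be the pattern in the reference periods. Define

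$$\mathcal E_0=\{N_s\ge qN\text{ for all }s\in\mathcal R,\ L_{\mathcal A}\succeq q\Pi\},\qquad\mathcal E_1=\mathcal E_0\cap\{N_t\ge qN\}\supseteq\mathcal E.$$

On $\mathcal E_0$ we have $L\succeq q\Pi/3$, $e_s=P_s(Z_s-a)$ and $\|X_s\|\le6\sigma\sqrt N/q$.

*Step 1 – Moments of the entries.* Work on $\mathcal E_0$, and put $[y]_i=|y_i|+\|y\|/\sqrt N$. The mean of $y$ over at least $qN$ units is at most $\|y\|/\sqrt{qN}$ in absolute value. Hence $[P_sy]_i\le C[y]_i$.

For $\mathcal S\in\{\mathcal A,\mathcal R\}$, $y\in\mathcal V$ and $x=L_{\mathcal S}^+y$, row $i$ of $L_{\mathcal S}x=y$ reads

$$x_i\operatorname*{avg}_{s\in\mathcal S}W_{is}=y_i+\operatorname*{avg}_{s\in\mathcal S}W_{is}\frac{W_s^\top x}{N_s}.$$

Here $\operatorname{avg}_sW_{is}\ge(L_{\mathcal S})_{ii}\ge q/6$ and $\|x\|\le3\|y\|/q$. Thus $[x]_i\le C[y]_i$, and $|X_{is}|\le C([Z_s]_i+[a]_i)$.

Condition on $W_{\mathcal R}$ and the split. We have $\mathbb E[Z_s]_i^2\le2(\Sigma_{ii}+\sigma^2)$. Since $a$ averages $n$ independent centered vectors,

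$$\mathbb E[a]_i^2\le C(\Sigma_{ii}+\sigma^2)/n,\qquad\mathbb E\|a\|^2\le C\sigma^2N/n\le C\lambda.$$

Let $\rho=\min(\|a\|^2,\sigma^2N)$. For $s\in\mathcal R\setminus\mathcal A$, the variable $\rho$ is independent of $Z_s$, and $\rho[a]_i^2\le\sigma^2N[a]_i^2$. Therefore, conditionally,

$$\mathbb EX_{is}^2\le C(\Sigma_{ii}+\sigma^2),\qquad\mathbb E\rho X_{is}^2\le C\lambda(\Sigma_{ii}+\sigma^2),\qquad\mathbb E\rho\le C\lambda.\tag{4}$$

*Step 2 – Comparison weights.* Let $h_i=\mathbb E[c_{it}^2\mid W_{\mathcal R}]$ and $H=\sum_ih_i(\Sigma_{ii}+\lambda)$. Define

$$g_i=c_{it}-W_{it}\frac{\mathbb E[c_{it}\mid W_{\mathcal R}]}{\mathbb P(W_{it}=1\mid W_{\mathcal R})}.$$

Given $W_{\mathcal R}$, $Z$ and the split, the $g_i$ are independent and centered, with variances at most $(1+1/\eta)h_i$. On $\mathcal E_1$, the vector $w^\circ=g-(\mathbf 1^\top g)W_t/N_t$ lies in $\mathcal W_t$, and $\|w^\circ-g\|\le|\mathbf 1^\top g|/\sqrt{qN}$. Put

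$$Q=\Big(\frac1n\sum_{s\in\mathcal R\setminus\mathcal A}(X_s^\top w^\circ)^2+\lambda\|w^\circ\|^2\Big)1_{\mathcal E_1}.$$

The bound on $\|X_s\|$ gives $(X_s^\top w^\circ)^2\le2(X_s^\top g)^2+C\sigma^2(\mathbf 1^\top g)^2$. The expectation of $Q$ given $W_{\mathcal R}$, $Z$ and the split is thus at most $C1_{\mathcal E_0}\sum_ih_i(\lambda+\operatorname{avg}_{s}X_{is}^2)$. By (4),

$$\mathbb E[Q\mid W_{\mathcal R},\text{split}]\le CH,\qquad\mathbb E[Q\rho\mid W_{\mathcal R},\text{split}]\le C\lambda H.\tag{5}$$

The optimality of $w$ implies $\lambda\|w\|^2\le Q$ on $\mathcal E_1$. This bounds the second term in the lemma.

*Step 3 – Balance in held-out periods.* Work on $\mathcal E_1$. For $\mathcal S\subseteq\mathcal R\setminus\mathcal A$, let $G_{\mathcal S}=n^{-1}\sum_{s\in\mathcal S}X_sX_s^\top+\lambda I$, and let $w^{\mathcal S}$ minimize this quadratic form over $\mathcal W_t$. Then $w=w^{\mathcal B}$.

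For $s\in\mathcal C$, put $w'=w^{\mathcal B\cup\{s\}}$ and $d=w-w'$. The two first-order conditions in the direction $d$ give

$$\lambda\|d\|^2\le d^\top G_{\mathcal B}\,d=(d^\top X_s)(X_s^\top w')/n .$$

Consequently

$$|X_s^\top w|\le\big(1+\|X_s\|^2/(n\lambda)\big)|X_s^\top w'|\le(1+36/q^2)|X_s^\top w'|.$$

Now condition on $(W,Z,\mathcal A)$, which determines $\mathcal E_1$, $Q$ and all $X_s$. Draw $s$ uniformly from $\mathcal C$. Given the set $\mathcal S=\mathcal B\cup\{s\}$, the index $s$ is uniform on $\mathcal S$. Comparison with $w^\circ$ shows that $\operatorname{avg}_{r\in\mathcal S}(X_r^\top w^{\mathcal S})^2\le Q$. Hence

$$\mathbb E\Big[1_{\mathcal E_1}\operatorname*{avg}_{s\in\mathcal C}(X_s^\top w)^2\Big]\le C\,\mathbb EQ\le C\,\mathbb EH.\tag{6}$$

*Step 4 – From the sample to $\Sigma$.* For $s\in\mathcal C$ let $u_s=P_sL^+w$, so that $\|u_s\|^2\le CQ/\lambda$ on $\mathcal E_1$. If both $\|a\|$ and $\|Z_s\|$ are at most $\sigma\sqrt N$, then $X_s^\top w=u_s^\top(Z_s-a)$. Since $Z_s$ is independent of $\mathcal G$, Assumption 4.2 gives, for $\|a\|\le\sigma\sqrt N$,

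$$\tfrac12\|u_s\|_\Sigma^2-\sigma^2\|u_s\|^2\le2\,\mathbb E[(X_s^\top w)^2\mid\mathcal G]+2\rho\|u_s\|^2.$$

For $\|a\|>\sigma\sqrt N$ the same inequality holds because $\|\Sigma\|_{\rm op}\le\sigma^2N=\rho$. By (5) and (6),

$$\mathbb E\Big[1_{\mathcal E_1}\operatorname*{avg}_{s\in\mathcal C}\|u_s\|^2_\Sigma\Big]\le C\,\mathbb EH.\tag{7}$$

*Step 5 – From $L$ to $L_{\mathcal C}$.* Let $v_s=P_sL_{\mathcal C}^+w$, so that $w^\top\Gamma w=\operatorname{avg}_{s\in\mathcal C}\|v_s\|_\Sigma^2$. On $\mathcal E$ we have $v_s-u_s=P_sL^+(L-L_{\mathcal C})L_{\mathcal C}^+w$. Thus

$$\operatorname*{avg}_{s\in\mathcal C}\|v_s-u_s\|_\Sigma^2\le\frac{CQ\delta}{\lambda},\qquad\delta=1\{L\succeq q\Pi/3\}\operatorname*{avg}_{s\in\mathcal R}\|(L-L_{\mathcal C})L^+P_s\Sigma^{1/2}\|^2.$$

Given $W_{\mathcal R}$, the matrix $L_{\mathcal C}$ is the mean of a simple random sample of $n$ projections from a population with mean $L$. So $\mathbb E\|(L-L_{\mathcal C})B\|^2\le\|B\|^2/n$ for fixed $B$, and $\mathbb E[\delta\mid W_{\mathcal R}]\le C\sigma^2N/n\le C\lambda$.

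The variable $\delta$ depends only on $W_{\mathcal R}$ and the split, while $H$ depends only on $W_{\mathcal R}$. By (5), $\mathbb E[Q\delta]\le C\lambda\,\mathbb EH$. Together with (7), this proves the lemma. ∎

*Proof of Theorem 1.* On $\mathcal E$,

$$\tilde\tau(c)-\tau(c)=\sum_{t\in\mathcal T}w_t^\top Z_t-\bar w^\top a_{\mathcal C}.$$

Given $\mathcal G$, the two terms are independent and centered. By $m$-dependence, Lemma 1 and the Cauchy–Schwarz inequality, the conditional variance is at most

$$(2m+1)\sum_t\|w_t\|^2_\Sigma+\frac{\bar w^\top\Gamma\bar w}{n}\le\operatorname{tr}(\Gamma\Omega)\le\Big(2m+1+\frac Tn\Big)\sum_tw_t^\top\Gamma w_t.\tag{8}$$

Apply Lemma 2 and $n\ge qT/3$. ∎

### A.2 Proof of Proposition 1

Condition on $\mathcal G$ and work on $\mathcal E$. Let $\bar V=\operatorname{tr}(\Gamma\Omega)$, $\Omega_s=P_sL_{\mathcal C}^+\Omega L_{\mathcal C}^+P_s$ and $b=\sigma^2N\operatorname{tr}\Omega/q^2$.

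The variable $V^\circ=\operatorname{avg}_{s\in\mathcal C}Z_s^\top\Omega_sZ_s$ has mean $\bar V$ and averages independent terms in $[0,b]$. Its variance is at most $b\bar V/n$, so $\mathbb E(\sqrt{V^\circ}-\sqrt{\bar V})^2\le b/n$. Replacing $Z_s$ by $Z_s-a_{\mathcal C}$ turns $V^\circ$ into $\tilde V$. By the triangle inequality,

$$\mathbb E\big(\sqrt{\tilde V}-\sqrt{V^\circ}\big)^2\le q^{-2}\operatorname{tr}\Omega\;\mathbb E\|a_{\mathcal C}\|^2\le b/(q^2n).$$

Hence $\mathbb E(\sqrt{\tilde V}-\sqrt{\bar V})^2\le\Delta^2$. By (8) and Chebyshev's inequality, each of the events $|\tilde\tau(c)-\tau(c)|>k\sqrt{\bar V}$ and $\sqrt{\bar V}>\sqrt{\tilde V}+k\Delta$ has probability at most $\beta/2$. This proves coverage.

For the length, $\mathbb E[\tilde V\mid\mathcal G]\le2\bar V+2\Delta^2$ and $\Delta^2\le C\lambda\sum_t\|w_t\|^2$. Apply (8) and Lemma 2. ∎

### A.3 Proof of Theorem 2

Set $\alpha=0$, $\xi=0$ and $\tau_{it}=-Z_{it}$, so that the treated outcomes carry no information. We use two priors on $\mathcal P$. Under both, $W$ is marginally an array of fair coin flips. The risk is at least the expectation of $1_{\mathcal E}$ times the posterior variance of $\tau(c)$.

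First, let the $Z_{it}$ be independent and uniform on $\{\pm\sigma\}$. The posterior variance is $\sigma^2\|c\|^2$.

Second, draw independent uniform signs $\theta_1,\dots,\theta_T$. Given these, draw independent pairs $(W_{it},\phi_{it})$, where $W_{it}$ is a fair coin flip and $\phi_{it}$ is a sign with conditional mean $(1-W_{it})\theta_t/2$. By Bayes' rule, given $(\theta,\phi)$ the $W_{it}$ are independent with

$$\mathbb P(W_{it}=1\mid\theta,\phi)=\frac1{2+\theta_t\phi_{it}/2}\ge\frac25.$$

Independently, draw i.i.d. uniform signs $\zeta_t$ and i.i.d. uniform indices $F_t\in\{1,\dots,T\}$. Set $Z_{it}=\sigma\zeta_t\phi_{i,F_t}$. Each value of $(\theta,\phi)$ defines a model in $\mathcal P$.

Call $t$ *isolated* if $F_t=t$ and $F_s\ne t$ for all $s\neq t$. This has probability $T^{-1}(1-1/T)^{T-1}\ge1/(eT)$, independently of $W$. Reveal to the estimator $\zeta$, $F$ and all columns of $\phi$ that are not isolated.

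For an isolated $t$, the data contain $\phi_{it}$ only where $W_{it}=1$, and the law of these entries does not involve $\theta_t$. So the isolated columns remain independent, and their $\theta_t$ remain uniform. Each contributes at least $\sigma^2(\mathbf 1^\top c_t)^2/4$ to the posterior variance. Given $W$, the expected posterior variance is therefore at least $\sigma^2\sum_t(\mathbf 1^\top c_t)^2/(4eT)$.

Average the two bounds and use $8e<22$. ∎

### A.4 The Information Inequality

We use an elementary equivalence. For subspaces $\mathcal H_s$ of a finite-dimensional Hilbert space, with projections $\pi_s$,

$$\operatorname{avg}_s\pi_s\succeq\gamma I\iff\text{every }h\text{ equals }\operatorname{avg}_sh_s\text{ for some }h_s\in\mathcal H_s\text{ with }\operatorname{avg}_s\|h_s\|^2\le\|h\|^2/\gamma.\tag{9}$$

For the forward direction take $h_s=\pi_s(\operatorname{avg}_r\pi_r)^{-1}h$. For the converse apply Cauchy–Schwarz to $\|h\|^2=\operatorname{avg}_s\langle\pi_sh,h_s\rangle$.

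Let $D_s=\operatorname{diag}(W_s)$, $D_{rs}=D_rD_s$ and $D_{rst}=D_rD_sD_t$. Let $\mathcal U_\nu$ be spanned by $\mathbf 1$ and the eigenvectors of $\Pi\Sigma\Pi$ with eigenvalues above $\nu$. Put $\mu=256M\ell/\eta$.

**Lemma 3.** *With probability tending to one,*

$$\|D_{rst}u\|^2\ge\tfrac\eta2\|u\|^2\qquad\text{for all }u\in\mathcal U_\mu\text{ and all }r,s,t.\tag{10}$$

*Proof.* Let $U$ be an orthonormal basis of $\mathcal U_\mu$, with rows $U_i^\top$. Since $(\Pi\Sigma\Pi)_{ii}\le4M$ and $\ell=o(N)$, eventually $\|U_i\|^2\le1/N+4M/\mu\le\eta/(32\ell)$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $R$, whose expectation is at least $\eta I$. The sum is at least $\eta I/2$ except with probability at most $d\,e^{-\eta/(8R)}$.

For $\sum_iW_{ir}W_{is}W_{it}U_iU_i^\top$, this probability is at most $N(NT)^{-4}$. Take a union bound over the $T^3$ triples. ∎

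Call a set of periods $\mathcal B$ *good* if every two units are observed together in at least $q|\mathcal B|/2$ of its periods. In the next two lemmas, (10) holds, $\mathcal B$ is good, and all averages run over $\mathcal B$.

Fix $\nu\ge\mu$ and let $U$ be an orthonormal basis of $\mathcal U_\nu\subseteq\mathcal U_\mu$. Let $\mathcal K=\mathcal U_\nu^\perp$, and let $\mathcal K_s$ consist of its vectors supported on the units observed at $s$. Denote their projections by $K$ and $K_s$. Define $K_{rs}$ in the same way for the units observed at both $r$ and $s$. Then $D_s-K_s$ and $D_{rs}-K_{rs}$ project onto the column spaces of $D_sU$ and $D_{rs}U$.

**Lemma 4 (Local to Global).** *For every $N\times N$ matrix $X$, $\|KXK\|^2\le C\operatorname{avg}_s\|K_sXK_s\|^2$.*

*Proof.* Let $\varepsilon^2=\operatorname{avg}_s\|K_sXK_s\|^2$. For families of matrices indexed by one, two or three periods, write $\approx$ if the mean squared norm of their difference is at most $C\varepsilon^2$. By (10), a left factor $D_{rs}U$ or $D_{rst}U$ can be cancelled from a relation $\approx0$, and so can its transpose on the right.

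Since $D_sXD_s-K_sXK_s=(D_s-K_s)XD_s+K_sX(D_s-K_s)$, there are matrices $A_s,B_s$ with

$$D_s(X-UA_s^\top-B_sU^\top)D_s\approx0.\tag{11}$$

The task is to remove their dependence on $s$. Comparing (11) for $r$ and $s$ gives

$$D_{rs}\big[U(A_r-A_s)^\top+(B_r-B_s)U^\top\big]D_{rs}\approx0.$$

Multiplying on the right by $K_{rs}$ removes the second term, because $U^\top K_{rs}=0$. After cancelling $D_{rs}U$, we obtain $K_{rs}(A_r-A_s)\approx0$. Hence there are square matrices $G_{rs}$ with

$$D_{rs}(A_r-A_s-UG_{rs})\approx0.\tag{12}$$

Add (12) for $(r,s)$ and $(s,t)$, subtract it for $(r,t)$, and multiply by $D_{rst}$. The $A$ terms cancel, which leaves $G_{rs}\approx G_{rt}-G_{st}$. With $G_r=\operatorname{avg}_tG_{rt}$, Jensen's inequality gives $G_{rs}\approx G_r-G_s$. So the matrices $\tilde A_s=A_s-UG_s$ satisfy $D_{rs}(\tilde A_r-\tilde A_s)\approx0$.

Define row $i$ of $A$ as the mean of row $i$ of $\tilde A_r$ over the periods $r\in\mathcal B$ in which $i$ is observed. These periods form a fraction at least $q/2$, so

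$$\|D_s(\tilde A_s-A)\|^2\le(2/q)\operatorname{avg}_r\|D_{rs}(\tilde A_s-\tilde A_r)\|^2.$$

Thus $D_s(A_s-A-UG_s)\approx0$. The transposed argument gives $D_s(B_s-B-UG'_s)\approx0$ for some $B$ and $G_s'$. Substituting into (11), with $\Phi_s=G_s^\top+G'_s$,

$$D_s(X-UA^\top-BU^\top-U\Phi_sU^\top)D_s\approx0.$$

Comparing $r$ and $s$ once more gives $D_{rs}U(\Phi_r-\Phi_s)U^\top D_{rs}\approx0$. Hence $\Phi_s\approx\Phi:=\operatorname{avg}_r\Phi_r$.

The matrix $X^\circ=X-UA^\top-BU^\top-U\Phi U^\top$ therefore satisfies $D_sX^\circ D_s\approx0$. Since $\mathcal B$ is good, $\operatorname{avg}_s\|D_sX^\circ D_s\|^2\ge(q/2)\|X^\circ\|^2$. Finally $KXK=KX^\circ K$, so $\|KXK\|\le C\varepsilon$. ∎

Taking $X=xx^\top$ for a unit vector $x\in\mathcal K$, and using $\|K_sx\|^4\le\|K_sx\|^2$, shows that $\operatorname{avg}_sK_s\succeq K/C$. Together with (10), this implies that the maps

$$R_s=K_s(\operatorname{avg}_rK_r)^+,\qquad\Psi_s=D_sU(U^\top D_sU)^{-1}U^\top\tag{13}$$

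have operator norms at most $C$. The $R_s$ take values in $\mathcal K_s$ and average to $K$. For every $v$, the vector $\Psi_sv$ is supported on the units observed at $s$, and $v-\Psi_sv\in\mathcal K$.

Write $\Sigma_\lambda=\Pi(\Sigma+\lambda I)\Pi$ and $M'=M+1$. Say that $S$ is *admissible at level $\lambda\ge0$* if $\Sigma_\lambda/M'\preceq S\preceq M'\Sigma_\lambda$.

**Lemma 5 (Information Inequality).** *There is $\gamma=1/(C\ell^2)$ such that, for every admissible $S$ at any level, $\mathcal I^S_{\mathcal B}\succeq\gamma I$ on $\mathcal V\otimes\mathcal V$ and $\operatorname{avg}_sP_s^S\succeq\gamma\Pi$.*

*Proof.* The second claim follows from the first by taking $X=xx^\top$. By (9), the first claim states that every $X\in\mathcal V\otimes\mathcal V$ has a representation

$$X=\operatorname{avg}_sX_s,\qquad X_s\in\mathcal V_s\otimes\mathcal V_s,\qquad\operatorname{avg}_s\|X_s\|^2_{S\otimes S}\le\gamma^{-1}\|X\|^2_{S\otimes S}.\tag{14}$$

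Take $\nu=\max(\lambda,\mu)$. Let $S'$ be $\Pi$ plus $1/\nu$ times the restriction of $\Pi\Sigma\Pi$ to $\mathcal U_\nu$. Comparing eigenvalues and using $\Sigma\succeq I/M$ gives $\Sigma_\lambda/2\preceq\nu S'\preceq C\ell\,\Sigma_\lambda$. It is therefore enough to prove (14) for $S'$ with a constant in place of $\gamma^{-1}$. The $S'$-norm equals the Euclidean norm on $\mathcal K$ and dominates it on $\mathcal V$.

Define linear maps $\Theta_s:\mathcal V\to\mathcal V_s$ by $\Theta_s=R_s$ on $\mathcal K$, and by

$$\Theta_su=\Psi_su-R_s\big(\operatorname{avg}_r\Psi_ru-u\big)\qquad\text{for }u\in\mathcal U_\nu\cap\mathcal V.$$

By the properties of (13), the maps $E_s=\Theta_s-I$ average to zero, take values in $\mathcal K$, and have Euclidean operator norm at most $C$. Hence $E_s$ and $\Theta_s$ also have operator norm at most $C$ with respect to $S'$. Moreover,

$$\operatorname{avg}_s(\Theta_s\otimes\Theta_s)X=X+X',\qquad X'=\operatorname{avg}_s(E_s\otimes E_s)X\in\mathcal K\otimes\mathcal K,$$

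with $\|X'\|\le C\|X\|_{S'\otimes S'}$. By Lemma 4 and (9), $X'=\operatorname{avg}_sX'_s$ with $X_s'\in\mathcal K_s\otimes\mathcal K_s$ and $\operatorname{avg}_s\|X'_s\|^2\le C\|X'\|^2$. The matrices $X_s=(\Theta_s\otimes\Theta_s)X-X'_s$ give the required representation. ∎

### A.5 Proof of Theorem 3

Each block is a simple random sample of size at least $n_0=T/(C\ell)$. By Assumption 3 and Hoeffding's inequality, all blocks are good except with probability $C\ell N^2e^{-q^2n_0/2}+o(1)=o(1)$. Both halves and the full sample are then good as well. Condition on a pattern and a partition for which this and (10) hold.

*Step 1 – One update.* Let $S$ be admissible and determined by earlier blocks, and condition on those blocks. Write $\pi_t=P^S_t$, $\mathcal I=\mathcal I^S_{\mathcal B}$, $z_t=S^{-1/2}Z_t$ and $\tilde\Sigma=\mathbb Ez_tz_t^\top\preceq M'\Pi$. In (2), $\hat m=S^{-1/2}\alpha+a$, where $a=(\operatorname{avg}_{\mathcal A}\pi_t)^{-1}\operatorname{avg}_{\mathcal A}\pi_tz_t$. Lemma 5 gives $\mathbb E\|a\|^2\le CN/(\gamma^2n_0)$.

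With $\Xi_t=\mathcal I^{-1}\big(\pi_t(z_tz_t^\top-\tilde\Sigma)\pi_t\big)$, we have the exact decomposition

$$S^{-1/2}(\mathrm{Up}(S)-\Sigma)S^{-1/2}=\operatorname*{avg}_{t\in\mathcal B}\Xi_t+aa^\top-\mathcal I^{-1}\Big(\operatorname*{avg}_{t\in\mathcal B}\pi_t(z_ta^\top+az_t^\top)\pi_t\Big).\tag{15}$$

Given $a$, the last term averages independent centered matrices. Its mean squared norm is at most $C\|a\|^2N/(\gamma^2n_0)$. So the last two terms have expected norms at most $CN/(\gamma^2n_0)$.

The $\Xi_t$ are independent, centered and symmetric. For such $N\times N$ matrices, Tropp (2016, Theorem I) gives

$$\mathbb E\Big\|\sum_t\Xi_t\Big\|_{\rm op}^2\le C\log(2N)\Big\|\sum_t\mathbb E\Xi_t^2\Big\|_{\rm op}+C\log^2(2N)\,\mathbb E\max_t\|\Xi_t\|_{\rm op}^2.$$

Assumption 5 implies $\operatorname{Var}(z_t^\top Bz_t)\le C\|B\|^2$. Let $x\in\mathcal V$ be a unit vector and let $(b_k)$ be an orthonormal basis of $\mathcal V$. Since $\mathcal I^{-1}$ is self-adjoint with norm at most $1/\gamma$,

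$$\mathbb E\|\Xi_tx\|^2=\sum_k\operatorname{Var}\big(z_t^\top\pi_t\,\mathcal I^{-1}(b_kx^\top)\,\pi_tz_t\big)\le CN/\gamma^2.$$

Also $\|\Xi_t\|_{\rm op}\le(\|z_t\|^2+CN)/\gamma$, and $\|z_t\|^2$ has mean and variance at most $CN$. Hence $\mathbb E\max_t\|\Xi_t\|_{\rm op}^2\le C(N^2+|\mathcal B|N)/\gamma^2$.

Because $N/(\gamma^2n_0)\to0$, the expected operator norm of (15) is at most

$$\frac{C\ell}{\gamma}\sqrt{\frac N{n_0}}\le C\sqrt{\frac{N\ell^7}T}.\tag{16}$$

*Step 2 – Induction.* Since $\|\Sigma\|_{\rm op}\le MN$, the matrix $S_0$ is admissible at level $\lambda_0=N$. Suppose $S_j$ is admissible at level $\lambda_j$, and that (15) has operator norm at most $1/(4M')$. Then

$$\pm(S_{j+1}-\Sigma_{\lambda_{j+1}})\preceq\tfrac14\Sigma_{\lambda_j}\preceq\tfrac12\Sigma_{\lambda_{j+1}},$$

so $S_{j+1}$ is admissible at level $\lambda_{j+1}$. By (16) and Markov's inequality, the probability that some step fails is at most $C\ell\sqrt{N\ell^7/T}=o(1)$.

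At the last level, $\lambda_J\le1$ and $\Sigma\succeq I/M$ imply $S_J\preceq C\,\Pi\Sigma\Pi$. Applying (16) to the final update proves the theorem. ∎

### A.6 Proof of Theorem 4

We work on the event, of probability tending to one, on which (10) holds and all blocks are good.

*Part 1.* The lower bound follows from $\Sigma\succeq I/M$ and $\|w_t^*\|\ge\|c_t\|$. For the upper bound, use (13) with $\nu=\mu$ and with all periods as $\mathcal B$. The vectors $g_t=c_t-\Psi_tc_t$ lie in $\mathcal W_t\cap\mathcal K$ and satisfy $\|g_t\|\le C\|c_t\|$.

The weights $g_t-R_t\operatorname{avg}_sg_s$ also lie in $\mathcal W_t\cap\mathcal K$. They sum to zero, and their total squared norm is at most $C\|c\|^2$. Since $\|v\|^2_\Sigma\le\mu\|v\|^2$ on $\mathcal K$, we obtain $V^*\le C\ell\|c\|^2$.

*Part 2.* For a half $\mathcal H$, let $r=\sum_{t\in\mathcal H}w_t^*$. The $w_t^*$ sum to zero and do not depend on the random partition, so $\mathbb E[\|r\|_\Sigma^2\mid W]\le V^*$.

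Apply Lemma 5 to $S=\Pi\Sigma\Pi$ and use (9). This gives $r=\operatorname{avg}_{t\in\mathcal H}r_t$ with $r_t\in\mathcal V_t$ and $\operatorname{avg}_t\|r_t\|^2_\Sigma\le\|r\|_\Sigma^2/\gamma$. The weights $w_t^*-r_t/|\mathcal H|$ are feasible for the problem on $\mathcal H$. Their total squared $\Sigma$-distance from the $w_t^*$ is $O_p(V^*/(\gamma T))=o_p(V^*)$.

The optimality of $\hat w$ and Theorem 3 now give $\sum_t\|\hat w_t\|_\Sigma^2\le(1+o_p(1))V^*$. The array $\hat w$ lies in the affine set in which $w^*$ has minimum norm. Therefore

$$\sum_t\|\hat w_t-w_t^*\|_\Sigma^2=\sum_t\|\hat w_t\|_\Sigma^2-V^*=o_p(V^*).\tag{17}$$

With Theorem 3, this proves $\hat V/V^*\xrightarrow{p}1$.

Given $W$, the partition and the other half of $Z$, the sum $\sum_{t\in\mathcal H}(\hat w_t-w_t^*)^\top Z_t$ is centered, with variance at most the left side of (17). The two such sums add up to $\hat\tau(c)-\tau^*(c)$, which is thus $o_p(\sqrt{V^*})$.

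*Part 3.* Given $W$, the error $\tau^*(c)-\tau(c)=\sum_tw_t^{*\top}Z_t$ is a sum of independent centered terms with total variance $V^*$. For Gaussian $Z$ it is exactly normal.

In general, let $k_t$ be the element of $\mathcal W_t$ with smallest $\Sigma$-norm. It is $\Sigma$-orthogonal to $\mathcal V_t$, and $\|k_t\|^2_\Sigma\le\|g_t\|_\Sigma^2\le C\ell\|c_t\|^2$. Write $w_t^*=k_t+d_t$. The vectors $d_t\in\mathcal V_t$ minimize $\sum_t\|d_t\|^2_\Sigma$ subject to a given sum. With $S=\Pi\Sigma\Pi$, the first-order conditions give $S^{1/2}d_t=P_t^Sx$ for a single $x\in\mathcal V$.

By Lemma 5, $V^*\ge\sum_t\|P_t^Sx\|^2\ge\gamma T\|x\|^2$, so $\|d_t\|_\Sigma^2\le V^*/(\gamma T)$. Consequently

$$\max_t\frac{\|w^*_t\|_\Sigma^2}{V^*}\le C\ell\max_t\frac{\|c_t\|^2}{\|c\|^2}+\frac1{\gamma T}\xrightarrow{p}0.$$

Assumption 5 with $B=vv^\top$ gives $\mathbb E(v^\top Z_t)^4\le(M+1)\|v\|_\Sigma^4$. Lyapunov's condition therefore holds conditionally on $W$, in probability. Part 2 and Slutsky's theorem complete the proof. ∎
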